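# When Do Near-Optimal Models Bracket the Truth? A Wilks Theorem for Arbitrary Constraint Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The range of predictions made by near-optimal models is often read as a measure of epistemic uncertainty. The usual justification takes the tolerance large enough for the Rashomon set to contain the true model. This costs the complexity of the class divided by $n$, and in high dimension it gives intervals wider than the noise. We show that the complexity term is unnecessary. Consider least squares under Gaussian design over any convex set of linear predictors containing the truth. The tolerance at which the Rashomon prediction interval at a random test point first covers the true prediction has mean at most $\sigma^2/n$. This is the constant in Wilks' theorem, and it holds for every sample size and dimension. Over an arbitrary nonconvex set, a tolerance of order $(\log\log n)/n$ times the test error suffices. For sparse, low-rank and integer-valued classes, the resulting width is the usual estimation rate up to an iterated logarithm. Coverage extends to bounded Lipschitz losses under a Bernstein condition, without convexity or correct specification. There the tolerance depends on the dimension $p$ only through the design: not at all for Gaussian features, through $\log p$ for independent bounded features, and through $p$ in general. We show that the last two factors are necessary.

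## 1 INTRODUCTION

Many models can fit a dataset almost equally well [Breiman, 2001], and their disagreement is used to decide which individual predictions to trust [Marx et al., 2020, Coker et al., 2021]. Nguyen et al. [2026] call the range of their predictions the Rashomon prediction interval (RPI). For ridge regression under Gaussian design, they show that it outgrows the conformal interval at a tolerance $\varepsilon^\star\asymp\sigma^2/p$. They also point out that Rashomon analyses come without coverage guarantees, and they obtain one by adding a conformal margin.

That guarantee concerns the noisy label, and it would hold with any interval in place of the RPI. It does not say whether the near-optimal models themselves surround the true regression function. The obvious way to ensure this is to make the true model near-optimal, which for $p$ free coefficients requires $\varepsilon\approx\sigma^2p/n$. This exceeds $\varepsilon^\star$ once $p\gg\sqrt n$. Their phase transition therefore makes the standard justification useless in high dimension, and leads us to ask:

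> *At what tolerance do the predictions of near-optimal models bracket the true prediction?*

We show that the answer is essentially $1/n$, whatever the constraint set. We prove: (1) a finite-sample inequality with the exact Wilks constant for every convex class (Theorem 3); (2) coverage at tolerance $O((\log\log n)/n)$ for every class of linear predictors, in any dimension (Theorem 5); (3) a width bound showing that these intervals are short (Theorem 7); (4) coverage for general losses and designs (Theorem 8); (5) lower bounds matching the dependence on the design (Theorem 10).

At these tolerances the Rashomon set usually excludes the true model. The coverage proofs therefore use neither uniform convergence over the class nor a quadratic expansion of the loss. They use the fact that an inaccurate fit has overfitted, and that an overfitted model is cheap to move.

## 2 RELATED WORK

**Rashomon intervals.** Coker et al. [2021] identify their tethered hacking intervals with profile likelihood intervals, which gives coverage in regular parametric models. Watson-Daniels et al. [2023], Nguyen et al. [2026] and Fox et al. [2026] compute or approximate such ranges for linear and logistic models. Guarantees for general classes place the population minimizer inside the empirical Rashomon set, at a tolerance governed by global or local complexity [Koltchinskii, 2006, Wiener and El-Yaniv, 2012, Fisher et al., 2019]. Our tolerance has no such term.

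**The Wilks phenomenon.** The $\chi^2$ limit of Wilks [1938] changes at boundaries and singularities [Chernoff, 1954, Drton, 2009] and in high-dimensional logistic regression [Sur et al., 2019]. Analogues exist for particular shape constraints [Banerjee and Wellner, 2001]. Boucheron and Massart [2011] treat general bounded contrasts, but their statistic tests the whole parameter and grows with complexity. Universal inference [Wasserman et al., 2020] avoids regularity by using a different, sample-split statistic. We keep the ordinary profile statistic and randomize the functional. Coverage is thus averaged over test points, as in Nychka [1988] and in conformal prediction.

**The Burrus conjecture.** Rust and Burrus [1972] proposed that the $\chi^2_1$ cutoff remains valid for every linear functional under nonnegativity constraints. Batlle et al. [2023] refuted this, and showed that the mean of the statistic can diverge with the dimension. Corollary 4 shows that the mean is at most 1 for a random functional and any convex constraint. For a cone with its apex at the truth, this case follows from the conic Crofton formula [Amelunxen et al., 2014].

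**Near-optimizers of random objectives.** Producing near-optimizers by slightly rotating Gaussian noise is an idea from the study of multiple valleys [Chatterjee, 2014, Ding et al., 2015]. Kur et al. [2023] study the stability of approximate empirical risk minimizers. Bellec [2020] and Wainwright [2025] estimate prediction error from the response of a fit to perturbed labels. Our proofs use related perturbations, at a resolution of order one in the total loss.

## 3 PROBLEM FORMULATION

### 3.1 SETUP AND NOTATION

We observe $\mathcal S=\{(X_i,Y_i)\}_{i=1}^n$, with $n\ge2$, and an independent test point $X_0$ distributed as the $X_i$. For a loss $\ell$, let $\hat L(f)=\frac1n\sum_i\ell(f(X_i),Y_i)$, and let $\hat f$ minimize $\hat L$ over a class $\mathcal F$ that contains the target $f^\star$. Except in Proposition 9,

$$\mathcal F=\{x\mapsto\theta^\top x:\theta\in\Theta\}$$

for a compact set $\Theta\subset\mathbb R^p$. Compactness serves only to make minima exist. The letters $c,C$ denote positive absolute constants.

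**Definition 1** (Rashomon Set and Interval)**.** Let $\mathcal R(\varepsilon)=\{f\in\mathcal F:\hat L(f)\le\hat L(\hat f)+\varepsilon\}$ and

$$\mathrm{RPI}_\varepsilon(x_0)=\Big[\min_{f\in\mathcal R(\varepsilon)}f(x_0),\ \max_{f\in\mathcal R(\varepsilon)}f(x_0)\Big].$$

**Definition 2** (Coverage Tolerance)**.** Let $\varepsilon_{\rm cov}=\min\{\varepsilon\ge0:f^\star(X_0)\in\mathrm{RPI}_\varepsilon(X_0)\}$.

Sections 4 to 6 concern the squared loss in the model

$$Y_i=\theta^{\star\top}X_i+\xi_i,\qquad X_0,\dots,X_n\overset{\rm iid}\sim\mathcal N(0,\Sigma),\qquad\theta^\star\in\Theta,\tag{1}$$

with $f^\star(x)=\theta^{\star\top}x$. The dimension and covariance are arbitrary. The noise vector $\xi\ne0$ is independent of the features and otherwise arbitrary, and all statements under (1) hold conditionally on $\xi$. We write

$$\bar\sigma^2=\|\xi\|^2/n,\qquad\rho^2=\|\Sigma^{1/2}(\hat\theta-\theta^\star)\|^2$$

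for the realized noise level and the excess risk of $\hat f$.

### 3.2 THE CENTRAL QUESTION

The interval covers $f^\star(X_0)$ exactly when $\varepsilon\ge\varepsilon_{\rm cov}$. Trivially $\varepsilon_{\rm cov}\le\hat L(f^\star)-\hat L(\hat f)$, the tolerance that admits $f^\star$ itself. We ask whether $n\varepsilon_{\rm cov}$ can be bounded without reference to the size or shape of $\Theta$.

## 4 THE WILKS INEQUALITY FOR CONVEX CLASSES

For convex $\Theta$, the coverage tolerance is the increase in the minimal loss caused by imposing $f(X_0)=f^\star(X_0)$. Under $\mathcal N(0,\sigma^2)$ noise, $n\varepsilon_{\rm cov}/\sigma^2$ is therefore the likelihood ratio statistic for this constraint.

**Theorem 3** (Wilks Inequality)**.** *Under (1), if $\Theta$ is convex, then*

$$\mathbb E[\varepsilon_{\rm cov}]\le\frac{\bar\sigma^2}{n}.$$

*More generally, requiring agreement with $f^\star$ at $m$ independent test points raises the minimal loss by at most $m\bar\sigma^2/n$ in expectation.*

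Appendix A.2 gives the proof. The constant cannot be improved. For $\Theta=\mathbb R^p$ with $p\le n$, one has $n\varepsilon_{\rm cov}=(\xi^\top v)^2$ for a uniformly distributed unit vector $v$, with mean $\bar\sigma^2$. Large balls approach this value.

By Markov's inequality, tolerance $\sigma^2/(\alpha n)$ gives coverage $1-\alpha$ whenever $\mathbb E\xi_i^2\le\sigma^2$. The truth may lie on the boundary, and $p$ may exceed $n$.

**Corollary 4** (Random Functionals)**.** *Let $K\subset\mathbb R^p$ be closed and convex and let $\mu\in K$. Let $y\sim\mathcal N(\mu,I_p)$ and $h\sim\mathcal N(0,I_p)$ be independent. Then*

$$\mathbb E\Big[\min_{v\in K,\ h^\top v=h^\top\mu}\|y-v\|^2-\min_{v\in K}\|y-v\|^2\Big]\le1.$$

**Relation to prior work.** For each fixed $K$ and $\mu$, the directions in which the statistic has mean above $t$ have measure at most $1/t$. The functionals with diverging mean found by Batlle et al. [2023] are therefore necessarily rare.

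## 5 COVERAGE FOR ARBITRARY CLASSES

Our main result removes convexity. The set $\Theta$ may be discrete or disconnected, and the loss may have exponentially many local minima.

**Theorem 5** (Universal Coverage)**.** *Assume (1), with $\Theta$ any compact set containing $\theta^\star$.*

- *(i) Tail bound: for every $x>0$,*
$$\mathbb P\Big(\varepsilon_{\rm cov}>\frac{x\,(76\bar\sigma^2+2\rho^2)}{n}\Big)\le4\log_2(n)\,e^{-x}.$$
- *(ii) Convex classes: if $\Theta$ is convex, the factor $4\log_2 n$ can be replaced by $21$.*
- *(iii) Randomized models: let $\tilde\varepsilon_{\rm cov}$ be the minimum of $\int\hat L\,dQ-\hat L(\hat f)$ over probability measures $Q$ on $\mathcal F$ with $\int f(X_0)\,dQ(f)=f^\star(X_0)$. Then, without convexity,*
$$\mathbb E[\tilde\varepsilon_{\rm cov}]\le\frac{4\bar\sigma^2+\mathbb E\rho^2}{n}.$$

*Remark* 6 (Choosing the tolerance). Coverage $1-\alpha$ follows from $x=\log(4\log_2(n)/\alpha)$. For centered noise of variance $\sigma^2$, the sum $\sigma^2+\rho^2$ is the test error of $\hat f$. The tolerance can thus be set from the test error alone. We have not optimized the constants, and we do not know whether the factor $\log_2n$ is necessary.

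*Proof sketch.* Add the test point to the sample with a noiseless label. Under Gaussian design, this coordinate is distributed like any other direction orthogonal to the noise. Rotate the noise vector slightly toward it and refit. The refitted model follows the rotated noise, so its prediction at $X_0$ moves in proportion to its overfitting. Because $\theta^\star$ is feasible, overfitting is at least half the in-sample squared error. The angle needed to push the prediction past $f^\star(X_0)$ then costs only a constant amount of total loss. This angle depends on the amount of overfitting, and a union bound over its dyadic scales gives the logarithm. Appendix A.3 has the details.

**Interpretation.** A richer class has a larger error, but its predictions are also easier to move. The second effect always keeps pace with the first. In particular, for any fixed decision threshold, the probability that all near-optimal models fall on one side and $f^\star$ on the other is at most $\alpha$.

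## 6 WIDTH AND THE CONFORMAL THRESHOLD

To show that coverage is not achieved by wide intervals, we use the usual effective dimension

$$d=\Big(\mathbb E\sup_{\theta\in\Theta}\frac{|X_0^\top(\theta-\theta^\star)|}{\|\Sigma^{1/2}(\theta-\theta^\star)\|}\Big)^2,\qquad 0/0=0.$$

Always $d\le p$, and $d\le2\log(2|\Theta|)$ for a finite class. When $\Sigma=I$, one has $d=O(k\log(ep/k))$ for $k$-sparse vectors and $d=O(k(p_1+p_2))$ for $p_1\times p_2$ matrices of rank at most $k$.

**Theorem 7** (Width)**.** *Assume (1). Let $x\ge1$, suppose $\Delta:=\sqrt d+\sqrt{2x}\le\sqrt n/15$, and fix $\varepsilon\ge2x\bar\sigma^2/n$. With probability at least $1-6e^{-x}$, we have $\rho\le\bar\sigma$ and*

$$\max_{f\in\mathcal R(\varepsilon)}|f(X_0)-f^\star(X_0)|\le50\,\Delta\sqrt\varepsilon.$$

Appendix A.4 gives the proof. At $\varepsilon=78x\bar\sigma^2/n$, Theorems 5 and 7 give a confidence interval of width $O(\bar\sigma\sqrt{x(d+x)/n})$, constructed without knowledge of $d$ or $\Sigma$.

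Under $\mathcal N(0,\sigma^2)$ noise, they also identify the window

$$\frac{\sigma^2\log\log n}{n}\ \ll\ \varepsilon\ \ll\ \frac{\sigma^2}{d}.$$

Within it, the RPI covers the truth with probability tending to one, while its width is $o_P(\sigma)$ and hence negligible next to a conformal interval. For $d=p$, the upper end has the order of the threshold of Nguyen et al. [2026].

## 7 GENERAL LOSSES AND DESIGNS

We now drop model (1). Let the observations be i.i.d., let $L$ be the population risk, and let $\|\cdot\|_2$ be the $L_2(P_X)$ norm. We assume

$$0\le\ell\le B,\qquad\ell(\cdot,y)\text{ is }\kappa\text{-Lipschitz},\qquad\kappa^2\|f-f^\star\|_2^2\le B\,\big(L(f)-L(f^\star)\big)\quad\forall f\in\mathcal F.\tag{2}$$

The last inequality is the Bernstein condition. It makes $f^\star$ the best model in the class, which need not be the regression function. One nonconvex example is the Brier loss in a logistic model with Gaussian design, over any $\Theta$ on which $\|\Sigma^{1/2}\theta\|$ is bounded by a constant.

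**Theorem 8** (General Losses)**.** *Under (2), for every compact $\Theta$ and every $x>0$,*

$$\mathbb P(\varepsilon_{\rm cov}>Bx/n)\le C\log(n)\,e^{-cx}+4e^{-cx/\Lambda},$$

*where one may take:*

- *(i) $\Lambda=1$ if $X\sim\mathcal N(0,\Sigma)$;*
- *(ii) $\Lambda=M^6\log(2p)$ if $X=\Sigma^{1/2}Z$ and the coordinates of $Z$ are independent, centered, of unit variance and bounded by $M$;*
- *(iii) $\Lambda=p$ for any $X$ with finite second moments.*

A tolerance of order $B(\Lambda\log(2/\alpha)+\log\log n)/n$ therefore suffices. Part (iii) has the classical order in $p$ and is included for comparison.

The proof replaces rotation by exchangeability, and its first step holds for every function class. For a set $\mathcal T$ of functions, independent signs $\epsilon_i$ and fresh features $X_i'$, define

$$w_k(\mathcal T)=\frac1{\sqrt k}\,\mathbb E\sup_{\delta\in\mathcal T}\sum_{i=1}^k\epsilon_i\delta(X_i'),\qquad\dim(\mathcal T)=\frac{\sup_{k\ge1}w_k(\mathcal T)^2}{\sup_{\delta\in\mathcal T}\|\delta\|_2^2}.$$

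**Proposition 9** (Dimension Around the Truth)**.** *Let $\mathcal F$ be any class satisfying (2) for which $\hat f$ exists, under the usual measurability conventions. Let $\varepsilon=Bx/n$. With probability at least $1-C\log(n)e^{-cx}$, either $f^\star\in\mathcal R(\varepsilon)$, or some $\mathcal T\subset\mathcal R(\varepsilon)-f^\star$ has $\dim(\mathcal T)\ge cx$.*

A set of linear functions of large dimension takes both signs at a random test point, which yields Theorem 8. Appendices B.1 and B.2 give the proofs.

## 8 DESIGN LOWER BOUNDS

**Theorem 10** (The Design Factors Are Necessary)**.** *For each $p\ge2$ there are two isotropic least squares problems with convex $\Theta$ and independent $\pm1$ noise, satisfying (2) with $B=16$, such that:*

- *(i) in the first, $X$ is uniform on $\{\pm1\}^p$ and $\lim_{p\to\infty}\liminf_{n\to\infty}\mathbb P(n\varepsilon_{\rm cov}>\frac14\log p)=1$;*
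- *(ii) in the second, $\lim_{p\to\infty}\liminf_{n\to\infty}\mathbb P(n\varepsilon_{\rm cov}>p/10)=1$.*

Appendix B.3 gives the constructions. The dependence on $p$ in Theorem 8 is thus optimal, and Theorem 3 does not extend to all sub-Gaussian designs.

## 9 CONCLUSION

Under Gaussian design, near-optimal linear predictors bracket the true prediction long before the true model becomes near-optimal. The required tolerance has mean at most $\sigma^2/n$ for convex classes and order at most $(\log\log n)/n$ in general. This gives Rashomon intervals a coverage guarantee of their own, at tolerances well below the conformal threshold when $d\ll n/\log\log n$.

The guarantees average over the test point and concern constrained linear predictors. They do not cover a bias introduced by a penalty, and they do not address the cost of computing the interval.

# Supplementary Material

## A PROOFS FOR LEAST SQUARES

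### A.1 STANDARD FACTS AND A GEOMETRIC REDUCTION

We use the following results. Facts (F1) to (F3) can be found in Ledoux [2001].

- **(F1)** If $g$ is standard Gaussian and $\phi$ is $r$-Lipschitz, each tail of $\phi(g)-\mathbb E\phi(g)$ beyond $t$ has probability at most $e^{-t^2/(2r^2)}$.
- **(F2)** A 1-Lipschitz function on the unit sphere of $\mathbb R^{n+1}$ differs from its median by more than $t$ with probability at most $2e^{-(n-1)t^2/2}$.
- **(F3)** If $Z$ has independent coordinates in $[-M,M]$ and $\phi$ is convex and $r$-Lipschitz, then $\mathbb P(|\phi(Z)-\mathbb E\phi(Z)|\ge t)\le2e^{-ct^2/(Mr)^2}$.
- **(F4)** For an $n\times p$ standard Gaussian matrix $Z$ and a set $U$ of unit vectors, $\inf_U\|Z\delta\|\ge\sqrt{n-1}-\mathbb E\sup_Ug^\top\delta-t$ with probability at least $1-e^{-t^2/2}$ [Gordon, 1988].
- **(F5)** Draw $k$ values without replacement from a population in $[-2,2]$ with mean square at most $V$. Their mean is more than $t$ below the population mean with probability at most $\exp(-kt^2/(2V+8t/3))$. This is Bernstein's inequality combined with Hoeffding [1963, Theorem 4].

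We also use symmetrization and the Rademacher contraction inequality [Ledoux and Talagrand, 1991].

Write $X_i=\Sigma^{1/2}Z_i$ with $Z_i$ standard Gaussian, and let $D=\Sigma^{1/2}(\Theta-\theta^\star)$. Dividing $\xi$ and $D$ by $\|\xi\|$, we may assume $\|\xi\|=1$, so that $\bar\sigma^2=1/n$. Let $Z$ have rows $Z_1,\dots,Z_n$, and let $\bar Z$ be $Z$ with the row $Z_0$ appended. In $\mathbb R^{n+1}$ set

$$K=\bar ZD,\qquad\zeta=(\xi,0),\qquad\tau=(0,\dots,0,1).$$

The set $K$ is compact and contains $0$. Identify the model $\delta\in D$ with $v=\bar Z\delta$. Its error at the test point is $\tau^\top v$, and its total loss $n\hat L$ is $H(v)=\|\zeta-v\|^2-(\tau^\top v)^2$. For every real $s$,

$$\|\zeta+s\tau-v\|^2=H(v)+(s-\tau^\top v)^2.\tag{3}$$

Apply an independent uniform orthogonal matrix $O$ to $K$, $\zeta$ and $\tau$. No inner product changes, and $O\bar Z$ is independent of $O$. Hence, conditionally on $K$, we may take $(\zeta,\tau)$ to be a uniformly random orthonormal pair.

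Let $\omega$ denote one coordinate of an independent uniform unit vector in $\mathbb R^n$. It is symmetric, with $|\omega|\le1$, $\mathbb E\omega^2=1/n$ and $\mathbb P(\omega>\eta)\le e^{-n\eta^2/2}$ for $\eta\ge0$.

**Lemma 11** (Rotation)**.** *Fix $s\in\mathbb R$. Put $\lambda=\sqrt{1+s^2}$, $\zeta_s=(\zeta+s\tau)/\lambda$ and $\tau_s=(\tau-s\zeta)/\lambda$. Then*

$$\lambda\tau=s\zeta_s+\tau_s,\qquad\lambda\zeta=\zeta_s-s\tau_s,$$

*and $\zeta_s$ is uniform given $K$. If $v$ is any measurable function of $(K,\zeta_s)$, then given $(K,\zeta_s)$ the variable $\tau_s^\top v$ has the law of $\|v-(\zeta_s^\top v)\zeta_s\|\,\omega$.*

*Proof.* The identities are immediate. The pair $(\zeta_s,\tau_s)$ is orthonormal and has an orthogonally invariant law. So $\tau_s$ is conditionally uniform on the unit sphere of the $n$-dimensional space $\zeta_s^\perp$. □

Let $\Pi(y)$ be a measurable choice of a nearest point to $y$ in $K$. Comparing with $0\in K$ gives

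$$\|\Pi(y)\|^2\le2y^\top\Pi(y).\tag{4}$$

Define $u(s)=\tau^\top\Pi(\zeta+s\tau)$ and $F(s)=\min_{v\in K}\{\|\zeta-v\|^2-2s\tau^\top v\}$. The function $F$ is concave and Lipschitz, with $F'=-2u$ almost everywhere. Replacing $\tau$ by $-\tau$ shows that $-u(-s)$ has the law of $u(s)$. Integrating derivatives over both half-lines therefore gives

$$\mathbb E\big[\sup_sF(s)-F(0)\big]\le4\int_0^\infty\mathbb E(-u(s))_+\,ds,\tag{5}$$

$$\mathbb E\big[F(0)-\inf_s\{F(s)+s^2\}\big]\le4\int_0^\infty\mathbb E(u(s)-s)_+\,ds.\tag{6}$$

### A.2 PROOF OF THEOREM 3 (WILKS INEQUALITY)

The sharp constant comes from a deterministic inequality along rays.

**Lemma 12** (Ray Inequality)**.** *Let $K\ni0$ be compact and convex, and let $z$ be a unit vector. For $s\ge0$ and $\lambda=\sqrt{1+s^2}$, put*

$$r=z-\Pi(\lambda z)/\lambda,\qquad m=z^\top r,\qquad b=\|r-mz\|.$$

*Then for every $\omega\in[-1,1]$,*

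$$\int_0^\infty\big[(b\omega-s(1-m))_++(b\omega-sm)_+\big]\,ds\le\frac{\omega_+^2}2.$$

*Proof.* Let $\gamma=\|r\|$, so $b^2=\gamma^2-m^2$. The projection inequality at $0\in K$ gives $r^\top(z-r)\ge0$. Hence $\gamma^2\le m\le\gamma\le1$. The integrand vanishes if $\omega\le0$, so assume $\omega>0$.

The squared distance from $\lambda z$ to $K$ equals $\lambda^2\gamma^2$. It is continuously differentiable in $\lambda$, with derivative $2\lambda m$. Using primes for derivatives in $s$, we obtain

$$(\gamma^2)'=\frac{2s(m-\gamma^2)}{1+s^2}\ge0.\tag{7}$$

If $\gamma\in\{0,1\}$, then $b=0$ and the integrand vanishes. By (7), the remaining values of $s$ form an interval. On this interval let $\bar\gamma=\sqrt{1-\gamma^2}$ and

$$U=(\omega\gamma-s\bar\gamma)_+,\qquad V=(\omega\bar\gamma-s\gamma)_+.$$

**First term.** The identity $\gamma^2(1-m)^2-\bar\gamma^2b^2=(m-\gamma^2)^2$ gives $b\le\gamma(1-m)/\bar\gamma$. The first term is thus at most $(1-m)U/\bar\gamma$. Where $U>0$, we have $\omega s\bar\gamma/\gamma\le\omega^2\le1$, so (7) gives

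$$U'=-\bar\gamma+\frac{m-\gamma^2}{\bar\gamma}\cdot\frac{\omega s\bar\gamma/\gamma+s^2}{1+s^2}\le-\bar\gamma+\frac{m-\gamma^2}{\bar\gamma}=-\frac{1-m}{\bar\gamma}.$$

The first term is therefore at most $-(U^2/2)'$.

**Second term.** Since $m\ge\gamma^2$, we have $b\le\gamma\bar\gamma$, and the second term is at most $\gamma V$. Where $V>0$, monotonicity of $\gamma$ gives $V'\le-\gamma$. The second term is therefore at most $-(V^2/2)'$.

Integrate, and use $0\le U^2+V^2\le\omega^2(\gamma^2+\bar\gamma^2)=\omega^2$. □

*Proof of Theorem 3.* By the minimax theorem, $\sup_sF(s)=\min\{H(v):v\in K,\ \tau^\top v=0\}$. By (3), $\inf_s\{F(s)+s^2\}=\min_KH$. The difference of these two quantities is $n\varepsilon_{\rm cov}$, so its mean is bounded by the sum of the right sides of (5) and (6).

Fix $s>0$, and define $r,m,b$ as in Lemma 12 with $z=\zeta_s$. By Lemma 11,

$$s-u(s)=\lambda\tau^\top r=sm+\tau_s^\top r,$$

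and $\tau_s^\top r$ has the conditional law of $b\omega$. Since $\omega$ is symmetric,

$$\mathbb E\big[(-u(s))_++(u(s)-s)_+\big]=\mathbb E\big[(b\omega-s(1-m))_++(b\omega-sm)_+\big].$$

The law of $\zeta_s$ does not depend on $s$. We may therefore evaluate the right side, for all $s$, with a single uniform $z$ and a single independent $\omega$. Tonelli's theorem and Lemma 12 yield

$$\mathbb E[n\varepsilon_{\rm cov}]\le2\,\mathbb E\omega_+^2=1/n=\bar\sigma^2.$$

For several test points, impose the constraints one at a time. Given the earlier test points, the restricted class is convex, contains $\theta^\star$, and is independent of the remaining data. So the bound applies at each step. □

*Proof of Corollary 4.* First let $K$ be compact. Apply Theorem 3 with $\Sigma=I$, $\xi=(1,\dots,1)$, $\Theta=K/\sqrt n$, $\theta^\star=\mu/\sqrt n$ and $X_0=h$. With $\delta=v-\mu$, the total loss of $v/\sqrt n$ is

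$$n-2g^\top\delta+\delta^\top(Z^\top Z/n)\delta,\qquad g=Z^\top\xi/\sqrt n\sim\mathcal N(0,I_p).$$

As $n\to\infty$, $Z^\top Z/n\to I$, so $n\varepsilon_{\rm cov}$ converges in law to the statistic in the corollary. Fatou's lemma gives the bound. For unbounded $K$, intersect with growing balls around $\mu$ and apply Fatou's lemma again. □

### A.3 PROOF OF THEOREM 5 (UNIVERSAL COVERAGE)

Let $\hat u=\hat f(X_0)-f^\star(X_0)$. Given the training data, $\hat u\sim\mathcal N(0,\rho^2)$.

**Part (i).** We may assume $x\ge1$. Put $\eta=\sqrt{2x/n}$ and

$$\Psi(y,v)=2y^\top v-\|v\|^2,\qquad v_0=\Pi(\zeta),\qquad\psi=\Psi(\zeta,v_0),\qquad a_0=\zeta^\top v_0.$$

We have $H(v)\le1-\Psi(\zeta,v)$ and $\min_KH\ge1-\psi-\hat u^2$. Hence

$$H(v)-\min_KH\le\psi-\Psi(\zeta,v)+\hat u^2\qquad(v\in K).\tag{8}$$

We will find two points of $K$ with $\Psi(\zeta,\cdot)\ge\psi-38\eta^2$, one with nonnegative and one with nonpositive test error.

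*Candidates.* Let $\mathcal A=\{16\eta^22^j:j\ge0\}\cap(0,2)$. Then $|\mathcal A|\le(\log_2n-3)_+$. For $A\in\mathcal A$ and $s=\pm2\eta/\sqrt A$, let $w_{A,s}$ be a measurably chosen maximizer of $\Psi(\zeta_s,\cdot)$ over

$$\{v\in K:A/2\le\zeta_s^\top v\le3A\},\tag{9}$$

and let $w_{A,s}=0$ if this set is empty. This point is a function of $(K,\zeta_s)$. By Lemma 11, outside an event of probability $(4|\mathcal A|+3)e^{-x}\le4\log_2(n)e^{-x}$,

$$\hat u^2\le2x\rho^2,\qquad|\tau^\top v_0|\le\eta\|v_0\|,\qquad|\tau_s^\top w_{A,s}|\le\eta\|w_{A,s}\|\ \text{ for all such }A,s.\tag{10}$$

Assume (10). If $\psi\le32\eta^2$, the point $0$ serves for both signs. Otherwise $a_0\ge\psi/2>16\eta^2$. Also (4) gives $a_0^2\le\|v_0\|^2\le2a_0$, so $a_0\le2$. Choose $A\in\mathcal A$ with $A<a_0\le2A$, and let $s=2\eta/\sqrt A$ and $w=w_{A,s}$.

*The point $v_0$ remains feasible.* Since $1-1/\lambda\le s^2/2$,

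$$|\zeta_s^\top v_0-a_0|\le\frac{s^2a_0}2+s\eta\sqrt{2a_0}\le8\eta^2\le\frac A2.$$

So $v_0$ belongs to (9), and

$$\Psi(\zeta_s,w)\ge\Psi(\zeta_s,v_0)\ge\psi-16\eta^2\ge0.$$

Writing $a=\zeta_s^\top w\in[A/2,3A]$, we conclude that $\|w\|^2\le2a$.

*The point $w$ has the right sign.* Since $s^2a\ge2\eta^2$,

$$\lambda\,\tau^\top w=sa+\tau_s^\top w\ge sa-\eta\sqrt{2a}\ge0.$$

*The point $w$ is near-optimal.* We have

$$\zeta^\top w=\frac{a-s\,\tau_s^\top w}\lambda\ge a-\frac{s^2a}2-s\eta\sqrt{2a}\ge a-(6+2\sqrt6)\eta^2\ge a-11\eta^2.$$

Hence $\Psi(\zeta,w)\ge\Psi(\zeta_s,w)-22\eta^2\ge\psi-38\eta^2$.

The same argument with $\tau$ replaced by $-\tau$ shows that $w_{A,-s}$ serves for the other sign. By (8) and (10),

$$n\varepsilon_{\rm cov}\le38\eta^2+2x\rho^2=x(76\bar\sigma^2+2\rho^2).$$

**Part (ii).** For convex $K$, the projection inequality gives $\|v_0\|^2\le a_0$. Thus $\|v_0\|^2\le a_0\le\psi\le2a_0$. As a function of $\zeta\in\mathbb R^{n+1}$, $\psi$ has gradient $2v_0$, so $\sqrt\psi$ is 1-Lipschitz.

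By (F2), $\sqrt\psi$ is within $2\eta$ of its median given $K$, except with probability $2e^{-x}$. If this holds and $\psi>32\eta^2$, then $a_0$ lies in an interval determined by $K$ whose endpoints have ratio at most $2(1+4/\sqrt{32})^2<6$. Only four values of $A$, fixed given $K$, are then needed in (10). The failure probability is at most $(16+3+2)e^{-x}$.

**Part (iii).** The minimax theorem, applied to probability measures on $K$, gives

$$\sup_sF(s)=\min\Big\{\int\|\zeta-v\|^2\,dQ:\int\tau^\top v\,dQ=0\Big\}.$$

Since $H(v)\le\|\zeta-v\|^2$ and $F(0)\le\min_KH+\hat u^2$, we get $n\tilde\varepsilon_{\rm cov}\le\sup F-F(0)+\hat u^2$.

For a uniform unit vector $z$, let $a(s)=z^\top\Pi(\lambda z)\ge0$ and $\varphi(s)=s\sqrt{a(s)/\lambda}$. By Lemma 11 and (4), for $s>0$,

$$\mathbb E(-u(s))_+\le\mathbb E\Big(\omega_+\sqrt{2a/\lambda}-sa/\lambda\Big)_+=\mathbb E\Big[\frac\varphi s\big(\sqrt2\,\omega_+-\varphi\big)_+\Big].$$

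The point $\Pi(\lambda z)$ maximizes $2\lambda z^\top v-\|v\|^2$, so $a$ is nondecreasing in $s$. So is $s/\lambda$, and hence so is $\varphi/\sqrt s$. It follows that $\varphi'\ge\varphi/(2s)$ almost everywhere.

The last integrand is therefore at most $-\frac{d}{ds}(\sqrt2\,\omega_+-\varphi)_+^2$. The function being differentiated is nonincreasing with values in $[0,2\omega_+^2]$, so the integral over $s$ is at most $2\omega_+^2$. By (5), $\mathbb E[\sup F-F(0)]\le8\,\mathbb E\omega_+^2=4\bar\sigma^2$. Adding $\mathbb E\hat u^2=\mathbb E\rho^2$ completes the proof. □

### A.4 PROOF OF THEOREM 7 (WIDTH)

The vectors $Z^\top\xi$ and $Z_0$ are standard Gaussian. By (F1) and (F4), except with probability $3e^{-x}$, every $\delta\in D$ satisfies

$$\|Z\delta\|\ge\tfrac12\sqrt n\,\|\delta\|,\qquad|\xi^\top Z\delta|\le\Delta\|\delta\|,\qquad|Z_0^\top\delta|\le\Delta\|\delta\|.$$

Put $\beta=2\Delta/\sqrt n\le2/15$. For $v=\bar Z\delta$, both $|\zeta^\top v|$ and $|\tau^\top v|$ are then at most $\beta\|Z\delta\|\le\beta\|v\|$. Comparing $\hat f$ with $f^\star$ gives $n\rho^2/4\le2\Delta\rho$, so $\rho\le8\Delta/n\le\bar\sigma$.

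Let $t=n\varepsilon\ge2x/n$. Take any $v=\bar Z\delta$ in the Rashomon set, with test error $u=\tau^\top v$. From $H(v)\le H(0)+t$ we get $\|Z\delta\|^2\le2\beta\|Z\delta\|+t$. Hence $|u|\le2\beta^2+\beta\sqrt t$. The claim is $|u|\le25\beta\sqrt t$, which follows if $t\ge\beta^2$. So assume $t<\beta^2$, in which case $|u|<1/2$.

Let $s_j=2^j\sqrt t/\beta$ for $0\le j\le J$, where $1/2<s_J\le1$. Put $y_j=\zeta+s_j\tau$ and $v_j=\Pi(y_j)$. By (4), $\|v_j\|\le4\beta$ and $0\le y_j^\top v_j\le8\beta^2$. By Lemma 11, $\tau_{s_j}^\top v_j\le2^j\sqrt t\,\|v_j\|$ except with probability $e^{-4^jx}$. When this holds for all $j$,

$$\tau^\top v_j\le8\beta^2s_j+4\beta\,2^j\sqrt t=12\beta^2s_j.$$

Now use (3), the optimality of $v_j$, and $H(v)\le H(v_j)+t$:

$$(s_j-u)^2\ge(s_j-\tau^\top v_j)^2-t\ge(1-25\beta^2)s_j^2.$$

Thus $u\le s_j$ implies $u\le25\beta^2s_j\le s_j/2$. Starting from $u<s_J$ and descending, we reach $u\le25\beta^2s_0=25\beta\sqrt t$.

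The exceptional events do not depend on $v$, and the bound on $-u$ is symmetric. The total failure probability is at most $3e^{-x}+2\sum_{j\ge0}e^{-4^jx}\le6e^{-x}$. □

## B PROOFS FOR GENERAL LOSSES AND DESIGNS

### B.1 PROOF OF PROPOSITION 9 (DIMENSION AROUND THE TRUTH)

Rescale the loss and the predictions so that $B=\kappa=1$. By enlarging $C$, we may assume that $x$ exceeds a large absolute constant. Write $P$ for the population measure and $P_n$ for the empirical measure of $\mathcal S$. Define

$$g_f=\ell(f(X),Y)-\ell(f^\star(X),Y),\qquad h_f=\tfrac12g_f^2-g_f.$$

Then $|g_f|\le1$, $|h_f|\le\frac32|g_f|$ and $Pg_f^2\le\|f-f^\star\|_2^2\le Pg_f$. Moreover, $h_f$ is a 2-Lipschitz function of $f(X)$.

For an empirical measure $P_m$, measure overfitting by $\Gamma_m(f)=(P_m-P)h_f\le2$. Whenever $P_mg_f\le0$,

$$\Gamma_m(f)\ge|P_mg_f|+\tfrac12P_mg_f^2+\tfrac12Pg_f.\tag{11}$$

If $f^\star\notin\mathcal R(\varepsilon)$, then $P_ng_{\hat f}<-x/n$. By (11), one of the events

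$$E_A=\{P_ng_{\hat f}<-x/n,\ \ A<\Gamma_n(\hat f)\le2A\},\qquad A=2^jx/n<2,\ \ j\ge0,$$

then occurs. There are at most $\log_2n$ of them.

Fix $A$ and let $k=\lceil x/(16A)\rceil$, so that $x/16\le kA\le x/8$ and $k\le n/8$. Put

$$\mathcal T=\{f-f^\star:f\in\mathcal R(\varepsilon),\ \|f-f^\star\|_2^2\le4A\}.$$

On $E_A$ this set contains $\hat f-f^\star$, by (11). If $w_k(\mathcal T)>\sqrt kA/64$, then $\dim(\mathcal T)\ge2^{-18}x$. It therefore suffices to show that

$$\mathbb P\big(E_A\cap\{w_k(\mathcal T)\le\sqrt kA/64\}\big)\le4e^{-ckA}.\tag{12}$$

**Step 1: A refit on more data.** Draw $k$ further observations with empirical measure $P'$. Let $P_N$ be the empirical measure of all $N=n+k$ observations, and define

$$\mathcal F_A=\{f\in\mathcal F:P_Ng_f\le0,\ \ A/2\le\Gamma_N(f)\le2A\}.$$

If $\mathcal F_A$ is nonempty, choose $\tilde f\in\mathcal F_A$, as a function of $P_N$ alone, that minimizes $NP_Ng_f$ to within $kA$. Let $\mathcal B$ be the event that $\mathcal F_A$ is nonempty and

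$$(P'-P_N)g_{\tilde f}<-A/8\quad\text{or}\quad(P'-P_N)h_{\tilde f}<-A/8.$$

Given $P_N$, the new observations form a uniform subsample of size $k$. By (11), $P_Ng_{\tilde f}^2\le4A$ and $P_Nh_{\tilde f}^2\le9A$. So (F5) gives $\mathbb P(\mathcal B)\le2e^{-ckA}$.

We now fix a sample $\mathcal S$ in the event of (12) and show that $\mathbb P(\mathcal B\mid\mathcal S)\ge1/2$. This proves (12).

**Step 2: Two likely events.** By (11), $Pg_{\hat f}^2\le Pg_{\hat f}\le4A$. Since $kA$ is large, Chebyshev's inequality shows that, with conditional probability at least $3/4$,

$$|(P'-P)g_{\hat f}|\le A/8,\qquad|(P'-P)h_{\hat f}|\le A/8.\tag{13}$$

Next let $W=\sup_{f-f^\star\in\mathcal T}(P'-P)(h_f-h_{\hat f})\ge0$. The set $\mathcal T$ and the model $\hat f$ depend only on $\mathcal S$. Symmetrization and contraction give

$$\mathbb E[W\mid\mathcal S]\le4w_k(\mathcal T)/\sqrt k\le A/16.$$

By Markov's inequality, $W<A/4$ with conditional probability at least $3/4$.

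**Step 3: Together they force $\mathcal B$.** Suppose that (13) holds and $\mathcal B$ does not. Then $NP_Ng_{\hat f}\le-x+\frac{33}8kA<0$. Also

$$N\Gamma_N(\hat f)=n\Gamma_n(\hat f)+k(P'-P)h_{\hat f},$$

so $k\le n/8$ gives $A/2\le\Gamma_N(\hat f)\le2A$. Hence $\hat f\in\mathcal F_A$, and $\tilde f$ is defined.

By (11) and the failure of $\mathcal B$, we have $P'g_{\tilde f}\ge-\frac{17}8A$. Near-optimality of $\tilde f$ on the pooled sample now gives

$$nP_n(g_{\tilde f}-g_{\hat f})\le kA+kP'(g_{\hat f}-g_{\tilde f})\le\Big(1+\frac{33}8+\frac{17}8\Big)kA\le x.$$

So $\tilde f\in\mathcal R(\varepsilon)$. By (11), $\|\tilde f-f^\star\|_2^2\le4A$, and therefore $\tilde f-f^\star\in\mathcal T$. It follows that

$$W\ge\Gamma_N(\tilde f)+(P'-P_N)h_{\tilde f}-(P'-P)h_{\hat f}\ge\frac A2-\frac A8-\frac A8=\frac A4.$$

Thus (13) and $W<A/4$ together imply $\mathcal B$. They hold simultaneously with conditional probability at least $1/2$. □

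### B.2 PROOF OF THEOREM 8 (GENERAL LOSSES)

**Lemma 13** (Both Signs Occur)**.** *For each design in Theorem 8 and each bounded set $\mathcal T$ of linear functions with positive radius in $L_2(P_X)$,*

$$\mathbb P\Big(\sup_{\delta\in\mathcal T}\delta(X_0)\le0\Big)\le2\exp\big(-c\dim(\mathcal T)/\Lambda\big).$$

*Proof.* After a linear change of variables, the features are a vector $Z$ of dimension at most $p$ with $\mathbb EZZ^\top=I$. The set $\mathcal T$ becomes a set of vectors of Euclidean radius $r$. The function $\phi(z)=\sup_{\delta\in\mathcal T}z^\top\delta$ is convex and $r$-Lipschitz. We have $w_k(\mathcal T)=\mathbb E\phi(V)$, where $V=k^{-1/2}\sum_i\epsilon_iZ_i'$.

(i) Here $V$ has the law of $Z$, and (F1) gives the claim.

(ii) Let $S$ be uniform on $\{\pm1\}^p$. Given the $\epsilon_i$, the coordinates of $V$ are independent, centered and sub-Gaussian with variance proxy $M^2$. Symmetrization and contraction over coordinates give

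$$\mathbb E\phi(V)\le2\,\mathbb E\|V\|_\infty\,\mathbb E\phi(S)\le2M\sqrt{2\log(2p)}\;\mathbb E\phi(S).$$

Couple $S$ to $Z$ coordinatewise by $\mathbb P(S_j=1\mid Z_j)=(1+Z_j/M)/2$. Then $S$ is uniform and $\mathbb E[Z\mid S]=S/M$. Jensen's inequality gives $\mathbb E\phi(S)\le M\,\mathbb E\phi(Z)$. Hence $\mathbb E\phi(Z)\ge w_k(\mathcal T)/(2M^2\sqrt{2\log(2p)})$ for every $k$, and (F3) gives the claim.

(iii) Here $w_k(\mathcal T)\le r\,\mathbb E\|V\|\le r\sqrt p$. So $\dim(\mathcal T)\le p$, and the bound is trivial for $c\le\log2$. □

*Proof of Theorem 8.* Condition on a sample in the event of Proposition 9. If $f^\star\in\mathcal R(\varepsilon)$, the interval covers $f^\star(X_0)$. Otherwise apply Lemma 13 to $\mathcal T$ and to $-\mathcal T$, which have the same dimension. Except with probability $4e^{-cx/\Lambda}$, one model in $\mathcal R(\varepsilon)$ predicts above $f^\star(X_0)$ and another predicts below it. □

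### B.3 PROOF OF THEOREM 10 (DESIGN LOWER BOUNDS)

Let $X=(S,X')$, where $S$ is a uniform sign and $X'$ is independent of $S$. In case (i), $X'$ is uniform on $\{\pm1\}^{p-1}$. In case (ii), it is uniform on $\{\pm\sqrt{p-1}\,e_j:j\le p-1\}$. Let $Y$ be an independent uniform sign, let $\theta^\star=0$, and set

$$\Theta=\big\{(\theta_1,\theta'):0\le\theta_1\le\tfrac12,\ \ |\theta'^\top x'|\le\theta_1/2\ \text{ for all }x'\text{ in the support of }X'\big\}.$$

This set is compact and convex, and all predictions lie in $[-1,1]$. On this range the squared loss agrees with the 4-Lipschitz loss $\min\{(u-y)^2,4\}$. Since $L(f)-L(f^\star)=\|f\|_2^2$, condition (2) holds with $B=16$.

Every nonzero $\theta\in\Theta$ makes a nonzero prediction whose sign is the first coordinate of $X_0$. The interval therefore contains $0$ only when $f^\star\in\mathcal R(\varepsilon)$. Hence

$$n\varepsilon_{\rm cov}=\max_{\theta\in\Theta}\big\{2\sqrt n\,\theta^\top V_n-n\,\theta^\top\hat\Sigma\theta\big\},\qquad V_n=\frac1{\sqrt n}\sum_iY_iX_i,\quad\hat\Sigma=\frac1n\sum_iX_iX_i^\top.$$

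For fixed $p$, $V_n$ converges in law to $g=(g_1,g')\sim\mathcal N(0,I_p)$, and $\hat\Sigma\to I$.

Consider the finitely many directions $\vartheta=(2,\pm e_j)$ in case (i), and $\vartheta=(2,\epsilon/\sqrt{p-1})$ with $\epsilon\in\{\pm1\}^{p-1}$ in case (ii). Each has squared norm 5. The point $\theta=(\vartheta^\top V_n)_+\,\vartheta/(5\sqrt n)$ lies in $\Theta$ with probability tending to one. Therefore

$$n\varepsilon_{\rm cov}\ge\tfrac15\max_\vartheta(\vartheta^\top V_n)_+^2-o_P(1).$$

In case (i), the right side converges in law to $\frac15(2g_1+\|g'\|_\infty)_+^2$, which is $(\frac25+o_P(1))\log p$ as $p\to\infty$. In case (ii), it converges to $\frac15(2g_1+\|g'\|_1/\sqrt{p-1})_+^2$, which is $(\frac2{5\pi}+o_P(1))\,p$. Since $\frac25>\frac14$ and $\frac2{5\pi}>\frac1{10}$, both claims follow. □

## C OPEN RESEARCH DIRECTIONS

- Can the $\log\log n$ term in the tolerance be removed for deterministic models in nonconvex classes? Theorem 5 removes it for convex classes and for randomized models.
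- Which nonlinear classes satisfy an analogue of Lemma 13? Proposition 9 already applies to trees and neural networks whenever (2) holds, and Theorem 10 shows that some further condition is needed.
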